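# THE EXACT COST OF SECOND ORDER DINI CONDITIONS IN LC¹ UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case expected number of evaluations needed to find a point where the second order Dini upper directional derivative obeys a given lower bound. The objective on $R^n$ has an $L$-Lipschitz gradient, no bound on higher derivatives is given, and a method may use randomization and all local information. For functions with a bounded initial optimality gap, a point with gradient norm at most $\epsilon$ and curvature at least $-\delta$, where $0<\delta<L$, costs $(1+o(1))(1+L/\delta)^n$ evaluations, as $n\to\infty$ or $\delta\to0$ with the other parameters fixed. For functions satisfying the restricted secant inequality with constant $\mu\in(0,L)$ at a minimizer in a known ball, a point at which the Dini–Newton subproblem is solvable costs exactly $(L/\mu)^n$. Deterministic methods admit no finite bound in either problem.

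*Key words:* $LC^1$ optimization, Dini directional derivative, Second order stationary point, Oracle complexity, Random search.

## 1. Introduction

A differentiable function is of class $LC^1$ if its gradient is locally Lipschitz. In [6] Hiriart-Urruty, Strodiot and Nguyen gave second order optimality conditions for such functions, and in [10] Qi analyzed Newton methods for them. In [12] Sun, Sampaio and Yuan built a line search method and a trust region method on the subproblem

$$\min_d\ \nabla f(x)^Td+\tfrac12 f''_D(x;d),\qquad f''_D(x;d)=\limsup_{t\downarrow0}\frac{[\nabla f(x+td)-\nabla f(x)]^Td}{t}. \tag{1.1}$$

Two curvature conditions occur in [12]. The first is the necessary condition $f''_D(x;\cdot)\ge0$ of Proposition 2.6 there. For nonconvex functions the convergence theory of [12] concludes only first order stationarity. The second is a positive lower bound on $f''_D$, which is assumed in (3.3) and (4.7) there and serves to make (1.1) solvable.

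This suggests two improvements. One would like a method that satisfies the first condition approximately. One would also like a method that reaches a point satisfying the second under a hypothesis weaker than strong convexity. We find the price of both, measured by the optimal worst-case expected number of evaluations. Throughout, $\nabla f$ is $L$-Lipschitz.

1. Suppose $f(0)-\inf f\le\Delta$ and $0<\delta<L$. A point with $\|\nabla f(x)\|\le\epsilon$ and $f''_D(x;d)\ge-\delta\|d\|^2$ for all $d$ costs at least $(1+L/\delta)^n$. A random search attains this number up to a factor $1+o(1)$, as $n\to\infty$ or $\delta\to0$ with the other parameters fixed.
2. Suppose $\nabla f(x)^T(x-x^*)\ge\mu\|x-x^*\|^2$ for all $x$, where $0<\mu<L$ and $x^*$ lies in a known ball. For $-L<c<\mu$, a point with $f''_D(x;d)\ge c\|d\|^2$ for all $d$ costs exactly $((L-c)/(\mu-c))^n$. Independent sampling comes arbitrarily close to this value, so adaptivity gains nothing.

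The lower bounds hold even for $C^\infty$ functions with a single stationary point, which is a nondegenerate minimizer. They concern the curvature at the computed point, as in the usual stopping test of a second order method. They make no claim about the cost of getting near such a point or of reducing $f$.

When a Lipschitz constant of the Hessian is given, cubic regularization and trust region methods find approximate second order points at a cost independent of $n$; see [9] [2]. In [1] Arjevani et al. proved a lower bound matching cubic regularization in high dimension. For Lipschitz objectives, Zhang et al. [14] showed that approximate first order points cannot be found at bounded cost, and Kornowski and Shamir [7] showed that getting near them takes exponentially many evaluations.

The closest work we know is that of Guan and So. In [4] they proved that deterministic zero-respecting methods cannot find even Goldstein approximate second order points of functions with Lipschitz gradient in a bounded number of steps. In [5] they studied the computation of such relaxed points. Our subject is randomized methods and the pointwise condition. Here the cost is finite, in contrast with [14], and we obtain the base of the exponential and the leading constant.

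Three of our ingredients are known. Lemma 2.3 is the Alexandrov–Bakelman–Pucci argument with sliding paraboloids, as used in [11]. Hiding a minimizer in nested balls goes back to Nemirovski and Yudin [8]; see also [7]. The statement about deterministic methods uses a resisting oracle like those of [14] [4]. The new ingredients are a perturbation whose wavelength cannot be learned, and a sampling scheme that loses almost nothing in the volume estimate.

Section 2 fixes the model and gives the volume estimate. Section 3 constructs the perturbation, and Section 4 derives the lower bounds. Section 5 presents the algorithm and the matching upper bounds.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_\infty$ for the maximum norm. If $\nabla f$ is Lipschitz, the quotients in (1.1) are uniformly Lipschitz in $d$ on bounded sets. Hence $f''_D(x;d)$ is continuous in $d$. It is also positively homogeneous of degree two in $d$, and Borel in $x$. By Rademacher's theorem, for almost every $x$ it equals $d^T\nabla^2f(x)d$ with a symmetric matrix $\nabla^2f(x)$.

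**Definition 2.1.** *A point $x$ is a $c$-point of $f$ if $f''_D(x;d)\ge c\|d\|^2$ for all $d\in R^n$.*

We consider two problems in dimension $n\ge1$.

**Problem I.** Let $0<\delta<L$, $\Delta>0$ and $0<\epsilon\le\infty$. The class $\mathcal F$ consists of the functions with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. A solution is a $(-\delta)$-point with $\|\nabla f(x)\|\le\epsilon$.

**Problem II.** Let $0<\mu<L$, $-L<c<\mu$ and $R_0>0$. The class $\mathcal G$ consists of the functions with $L$-Lipschitz gradient for which some $x^*$ with $\|x^*\|\le R_0$ satisfies

$$\nabla f(x)^T(x-x^*)\ge\mu\|x-x^*\|^2,\qquad x\in R^n. \tag{2.1}$$

A solution is a $c$-point.

Condition (2.1) is the restricted secant inequality of [13]. It implies that $x^*$ is the only stationary point. Integration along rays gives

$$f(x)-f(x^*)\ge\tfrac\mu2\|x-x^*\|^2,\qquad f(0)-f(x^*)\le\tfrac12LR_0^2. \tag{2.2}$$

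**Definition 2.2.** *A method generates points $x_1,x_2,\dots$. An evaluation at $x_t$ returns the germ of $f$ at $x_t$, that is, all information determined by $f$ on arbitrarily small neighborhoods of $x_t$. Each $x_t$ is a function of a random seed and the earlier answers. Let $T$ be the first $t$ for which $x_t$ is a solution, with $T=\infty$ if there is none. The complexity of a problem is the infimum over all methods of $\sup_fE[T]$.*

All maps are assumed measurable, and a method is defined arbitrarily on answers that come from no function in the class. An answer includes $f(x_t)$, $\nabla f(x_t)$ and the whole function $f''_D(x_t;\cdot)$, so both algorithms of [12] are methods in this sense.

The following lemma is the source of the constant in all our results.

**Lemma 2.3.** *Let $f$ be bounded below, with Lipschitz gradient and $f''_D(x;d)\le\kappa\|d\|^2$ for all $x,d$, where $\kappa>0$. Put*

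$$e(p)=\min_y\{f(y)+\tfrac12\|y-p\|^2\}. \tag{2.3}$$

*Then $e$ is locally Lipschitz. Where it is differentiable, the minimizer is $z(p)=p-\nabla e(p)$, and this is a $(-1)$-point with $\nabla f(z(p))=\nabla e(p)$. Every Borel function $w\ge0$ satisfies*

$$\int w(z(p))\,dp\le(1+\kappa)^n\int w(y)\,dy. \tag{2.4}$$

*Proof.* The function $e(p)-\frac12\|p\|^2$ is a finite infimum of affine functions. It is therefore concave and locally Lipschitz. If $z$ is a minimizer for $p$, then $f(z)+\frac12\|z-\cdot\|^2$ touches $e$ from above at $p$. So $\nabla e(p)=p-z$ whenever this gradient exists. Minimality also gives $\nabla f(z)=p-z$.

The function $\varphi(t)=f(z+td)+\frac12\|z+td-p\|^2$ is minimal at $0$. Hence

$$f''_D(z;d)+\|d\|^2=\limsup_{t\downarrow0}\varphi'(t)/t\ge0.$$

Let $\Gamma$ be the set of $(-1)$-points and let $Y$ be a Borel set. The set $\{p:z(p)\in Y\}$ lies in the image of $Y\cap\Gamma$ under $y\mapsto y+\nabla f(y)$. Almost everywhere on $\Gamma$, the derivative of this map has its eigenvalues in $[0,1+\kappa]$. By the area formula [3], the image has measure at most $(1+\kappa)^n|Y|$. This proves (2.4) for indicator functions, and the general case follows by monotone convergence. $\square$

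## 3. A Random Perturbation and Its Properties

We construct a small function whose Hessian has a negative eigenvalue on most of the space. A single oscillation would not do, because a method that learns the wavelength can correct one coordinate at a time. We therefore choose the wavelength at random from a long list, and mask it by locally affine noise at every scale of the list.

Fix $A,B>0$, an integer $N\ge1$ and $\gamma\in(0,1)$. Set

$$q=\frac A{A+B},\quad J=\left\lceil\frac{N^{N+2}}\gamma\right\rceil,\quad \eta=\frac{(1-q)\gamma}{8nNJ},\quad \theta=\frac{\gamma}{2nJN^{NJ+1}}. \tag{3.1}$$

Let $W=[\frac{1-q}2,\frac{1+q}2]+\mathbb Z$. The function equal to $B$ on $W$ and to $-A$ elsewhere has mean zero. Convolve it with an even smooth probability density supported in $[-\eta,\eta]$. The result is the second derivative of an even, $1$-periodic $C^\infty$ function $\psi$ with $\psi(0)=0$. Put $\Psi(y)=\sum_{i=1}^n\psi(y_i)$, so that $-AI\preceq\nabla^2\Psi\preceq BI$.

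Call $\phi\in R^n$ *regular* if each of its coordinates has distance more than $2\eta$ from $\partial W$. For regular $\phi$, the function $\Psi$ is quadratic on $\{y:\|y-\phi\|_\infty\le\eta\}$, and

$$\lambda_{\min}(\nabla^2\Psi(\phi))=-A\quad\text{unless }\phi\in W^n. \tag{3.2}$$

The origin is regular, and $\Psi(y)=-\frac A2\|y\|^2$ near it.

Choose $\zeta\in C_c^\infty((0,1)^n)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\theta,1-\theta]^n$. We define positive numbers $s_j,u_j,r_j$ for $1\le j\le J$, starting from $s_1=\eta/(2n)$. To a cube $Q=o_Q+[0,s_j)^n$ attach $\zeta_Q(x)=\zeta((x-o_Q)/s_j)$ and

$$a_Q(x)=\zeta_Q(x)[\alpha_Q+\beta_Q^T(x-o_Q)],\qquad w_Q(x)=\zeta_Q(x)\,r_j^2\,\Psi(x/r_j+\phi_Q).$$

The parameters are $(\alpha_Q,\beta_Q)\in V_j=[-u_j,u_j]^{n+1}$ and $\phi_Q\in R^n/\mathbb Z^n$. Given $s_j$, take first $u_j$ and then $r_j<s_j$ so small that, for all values of the parameters and at all points,

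$$|a_Q|,\ \|\nabla a_Q\|,\ \|\nabla^2a_Q\|\le\gamma/(2J), \tag{3.3}$$

$$|w_Q|,\ \|\nabla w_Q\|,\ \|\nabla^2w_Q-\zeta_Q\,(\nabla^2\Psi)(\cdot/r_j+\phi_Q)\|\le\gamma/2, \tag{3.4}$$

$$r_j^2|\Psi|,\ r_j\|\nabla\Psi\|_\infty\le\eta u_j. \tag{3.5}$$

This is possible because the left sides are $O(u_j)$ in (3.3) and $O(r_j)$ in (3.4) and (3.5). Then set $s_{j+1}=\eta r_j$.

Now make the following independent random choices.

- For each $j\le J$, the grid $\mathcal Q_j$ is the partition of $R^n$ into cubes of side $s_j$, translated by a uniform vector in $[0,s_j)^n$.
- The parameters of each cube are uniform on their ranges.
- The level $K$ is uniform on $\{1,\dots,J\}$.

Define

$$g=\sum_{j=1}^J\sum_{Q\in\mathcal Q_j}a_Q+\sum_{Q\in\mathcal Q_K}w_Q. \tag{3.6}$$

The cubes of one grid are disjoint. Hence every realization of $g$ is $C^\infty$ and satisfies

$$|g|\le\gamma,\qquad\|\nabla g\|\le\gamma,\qquad-(A+\gamma)I\preceq\nabla^2g\preceq(B+\gamma)I. \tag{3.7}$$

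**Proposition 3.1.** *Apply any method to $g$. Then for $0\le t\le N$,*

$$\Pr\{\lambda_{\min}(\nabla^2g(x_i))=-A\ \text{ for all } i\le t\}\ge(1-q^n)^t-4\gamma. \tag{3.8}$$

*Proof.* We first run the method on simplified answers, and then couple this run with the true one.

*The ideal run.* Draw the seed, the grids and $K$. Independently draw a table with $N$ rows. Row $t$ contains a uniform $\phi_t\in R^n/\mathbb Z^n$ and, for each $j\le J$, a uniform $(\alpha_{tj},\beta_{tj})\in V_j$. All entries are independent.

When the method has produced $x_1,\dots,x_t$, let $\pi_j(t)$ be the least $i$ such that $x_i$ and $x_t$ lie in the same cube of $\mathcal Q_j$. Answer with the germ at $x_t$ of the polynomial

$$P_t(x)=\sum_{j=1}^J\Big[\alpha_{\pi_j(t),j}+\beta_{\pi_j(t),j}^T(x-x_{\pi_j(t)})\Big]+\tfrac12(x-x_k)^T\nabla^2\Psi(\phi_k)(x-x_k), \tag{3.9}$$

where $k=\pi_K(t)$. Do this for $t=1,\dots,N$. We bound the probabilities of three bad events in this run.

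Let $\mathcal B_1$ be the event that, for some $t$ and $j$, the cube $Q\in\mathcal Q_j$ containing $x_t$ has $(x_t-o_Q)/s_j\notin(\theta,1-\theta)^n$. Fix the seed, the table and $K$. Any array of integers $1\le\pi_j(t)\le t$, inserted in (3.9), defines a run without reference to the grids. There are at most $N^{NJ}$ arrays, and the ideal run is one of the resulting runs. Its points thus belong to a set of at most $N^{NJ+1}$ points that does not depend on the grids. A fixed point has a uniform relative position in its cube. Therefore

$$\Pr(\mathcal B_1)\le N^{NJ+1}\cdot J\cdot2n\theta=\gamma.$$

Say that a run *exposes* level $j$ if $s_{j+1}\le\|x_t-x_i\|_\infty<s_j$ for some $i,t\le N$. A run exposes at most $N^2$ levels. Let $\mathcal B_2$ be the event that the ideal run exposes $K$. Fix the seed, the table and the grids. Then $K$ enters (3.9) only through the index $k$ in the last term. Any sequence $k_1,\dots,k_N$ with $1\le k_t\le t$, used for this index, defines a run without reference to $K$. There are at most $N^N$ such runs, and the ideal run is among them. Together they expose at most $N^{N+2}$ levels. Therefore

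$$\Pr(\mathcal B_2)\le N^{N+2}/J\le\gamma.$$

Let $\mathcal B_3$ be the event that some $\phi_t$ is not regular. Then $\Pr(\mathcal B_3)\le8nN\eta\le\gamma$.

*The coupling.* We assign the parameters of a cube when the ideal run first enters it. Suppose that $x_t$ is the first point in $Q\in\mathcal Q_j$. If $j=K$, put

$$\phi_Q=\phi_t-x_t/r_K,\qquad v_0=r_K^2\Psi(\phi_t),\qquad v=r_K\nabla\Psi(\phi_t).$$

If $j\ne K$, put $v_0=0$ and $v=0$. Consider the volume preserving affine map

$$M(\alpha,\beta)=\big(\alpha-v_0-(\beta-v)^T(x_t-o_Q),\ \beta-v\big).$$

Set $(\alpha_Q,\beta_Q)=M(\alpha_{tj},\beta_{tj})$ if this point lies in $V_j$. Otherwise draw $(\alpha_Q,\beta_Q)$ uniformly from $V_j\setminus M(V_j)$, and say that the event $\mathcal B_4$ occurs.

Since $M$ preserves volume, $(\alpha_Q,\beta_Q)$ is uniform on $V_j$, conditionally on the past and on $\phi_t$. The cubes that are new at time $t$ are determined before row $t$ is used. Given the past, their parameters are independent and have the prescribed laws. Assigning them in this way is thus equivalent to revealing them from a family drawn in advance. After time $N$, draw all remaining parameters independently. The resulting function $g$ has the law of (3.6) and is independent of the seed.

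By (3.5) and $s_j\le\eta/(2n)$, the map $M$ moves each coordinate of a point of $V_j$ by at most $2\eta u_j$. Hence

$$\Pr(\mathcal B_4)\le NJ(n+1)\cdot2\eta\le\gamma.$$

*Agreement of the runs.* Suppose that none of the four events occurs. We show that $g=P_t$ near $x_t$ for each $t\le N$.

Near $x_t$, the cutoff of each cube containing $x_t$ equals $1$, and all other cutoffs vanish. For $j\ne K$, the definition of $M$ shows that level $j$ contributes exactly the $j$-th bracket of (3.9). At level $K$, with $k=\pi_K(t)$, the function $a_Q$ contributes the $K$-th bracket minus $v_0+v^T(x-x_k)$. Here $v_0$ and $v$ are the values assigned at time $k$.

The points $x_t$ and $x_k$ share a cube of side $s_K$, and $K$ is not exposed. So $\|x_t-x_k\|_\infty<s_{K+1}=\eta r_K$. Since $\phi_k$ is regular, near $x_t$ we have

$$w_Q(x)=r_K^2\Psi\Big(\phi_k+\frac{x-x_k}{r_K}\Big)=v_0+v^T(x-x_k)+\tfrac12(x-x_k)^T\nabla^2\Psi(\phi_k)(x-x_k).$$

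Adding the contributions gives $g=P_t$ near $x_t$.

By induction on $t$, the ideal run is then the run of the method on $g$, and $\nabla^2g(x_i)=\nabla^2\Psi(\phi_{\pi_K(i)})$. With probability $(1-q^n)^t$, none of $\phi_1,\dots,\phi_t$ lies in $W^n$. Now (3.2) gives (3.8). $\square$

Against deterministic methods a simpler perturbation is enough.

**Lemma 3.2.** *For any finite set $X\subset R^n$, there is a $C^\infty$ function $g$ that satisfies (3.7) and equals $-\frac A2\|x-y\|^2$ near each $y\in X$.*

*Proof.* Take smooth cutoffs $\chi_y$, $y\in X$, with values in $[0,1]$ and disjoint compact supports, such that $\chi_y=1$ near $y$. As in (3.4), the function $\sum_y\chi_y(x)r^2\Psi((x-y)/r)$ has the required properties for small $r$. $\square$

## 4. Lower Bounds

In this section we add the perturbation to a nearly quadratic function. We switch the perturbation off in a small ball around the minimizer, and hide that ball.

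**Theorem 4.1.** *In Problem II put $p_*=((\mu-c)/(L-c))^n$. Every method satisfies*

$$\inf_{f\in\mathcal G}\Pr(T\le N)\le1-(1-p_*)^N\quad(N\ge1),\qquad\sup_{f\in\mathcal G}E[T]\ge1/p_*. \tag{4.1}$$

*Every deterministic method has $\sup_{f\in\mathcal G}T=\infty$. These statements remain true if $\mathcal G$ is restricted to $C^\infty$ functions that are strictly convex quadratics near $x^*$.*

*Proof.* Fix $N$, and fix $m>\mu$ and $A,B>0$ such that

$$-L<m-A<c,\qquad m+B<L. \tag{4.2}$$

Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in the open unit ball, equal to $1$ on the ball of radius $1/2$. Below, $C$ denotes constants depending only on $m$ and $\chi$.

Let $0<\nu<1/4$ and $\rho_j=\nu^{2j}$. Put $z_0=0$. For $j=1,\dots,N$, draw $z_j$ uniformly from the ball of radius $\nu\rho_{j-1}$ about $z_{j-1}$. Let $U_j$ be the open ball of radius $\rho_j$ about $z_j$, and let $\chi_j(x)=\chi((x-z_j)/\rho_j)$. Then $U_{j+1}\subset U_j$ and $\chi_j=1$ on $U_{j+1}$. Define

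$$F_t(x)=\frac m2\|x\|^2-m\sum_{j=0}^{t-1}\chi_j(x)(z_{j+1}-z_j)^T(x-z_j),\qquad f=F_N+(1-\chi_N)g. \tag{4.3}$$

Here $g$ is given by (3.6) with $\gamma=\nu\rho_N^2$, independently of the $z_j$. Put $x^*=z_N$, so that $\|x^*\|\le2\nu$.

First we check that $f\in\mathcal G$. The $j$-th term of the sum has a Hessian of norm at most $C\nu$, which vanishes outside $U_j\setminus U_{j+1}$. Hence

$$\|\nabla^2F_N-mI\|\le C\nu. \tag{4.4}$$

On $U_N$ we have $\nabla F_N(x)=m(x-x^*)$. By (3.7), the Hessian of $(1-\chi_N)g$ differs from $(1-\chi_N)\nabla^2g$ by at most $C\nu$. The gradient of $(1-\chi_N)g$ has norm at most $C\nu\rho_N$ and vanishes when $\|x-x^*\|\le\rho_N/2$. It follows that

$$(m-A-C\nu)I\preceq\nabla^2f\preceq(m+B+C\nu)I,$$

$$\|\nabla f(x)-m(x-x^*)\|\le C\nu\|x-x^*\|. \tag{4.5}$$

For small $\nu$, these bounds and (4.2) give $f\in\mathcal G$. Also $\nabla^2f=mI$ near $x^*$.

Next we show that the method is unlikely to enter $U_N$. At a point outside $U_t$, the functions $f$, $F_N+g$ and $F_t+g$ have the same germ. Consider the run in which the $t$-th answer is taken from $F_t+g$. Given the seed and $g$, its point $x_t$ depends only on $z_1,\dots,z_{t-1}$. Thus

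$$\Pr(x_t\in U_t)\le\big(\rho_t/(\nu\rho_{t-1})\big)^n\le\nu.$$

So with probability at least $1-N\nu$ we have $x_t\notin U_t$ for all $t\le N$. On this event the runs on $f$ and on $F_N+g$ have the same first $N$ points and answers.

For fixed $z_1,\dots,z_N$, a method applied to $F_N+g$ can be regarded as a method applied to $g$. So Proposition 3.1 applies to it. If $\lambda_{\min}(\nabla^2g(x_i))=-A$ and $x_i\notin U_N$, then (4.4) gives $\lambda_{\min}(\nabla^2f(x_i))\le m-A+C\nu$. This is less than $c$ for small $\nu$. Consequently, for the random function $f$,

$$\Pr(T>t)\ge(1-q^n)^t-(N+4)\nu,\qquad0\le t\le N.$$

Use this for $t=N$, and also sum it over $t$. Letting $\nu\to0$, we obtain

$$\inf_f\Pr(T\le N)\le1-(1-q^n)^N,\qquad\sup_fE[T]\ge\sum_{t=0}^N(1-q^n)^t.$$

Within (4.2) we may let $m\to\mu$, $A\to\mu-c$ and $B\to L-\mu$. Then $q^n\to p_*$. Since $N$ is arbitrary, (4.1) follows.

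Finally, let the method be deterministic. Answer at $x_t$ with the germ of $F_t(x)-\frac A2\|x-x_t\|^2$. If $N\nu<1$, the argument above gives a choice of the $z_j$ with $x_t\notin U_t$ for all $t\le N$. Fix this choice, and define $f$ by (4.3) with the function $g$ of Lemma 3.2 for $X=\{x_1,\dots,x_N\}$. The verification of $f\in\mathcal G$ used only (3.7), so it still holds. All the answers are germs of $f$, and for small $\nu$ no $x_t$ is a $c$-point. Hence $T>N$. $\square$

**Corollary 4.2.** *The conclusions of Theorem 4.1 hold for Problem I, with $\mathcal F$ in place of $\mathcal G$ and $p_*=(1+L/\delta)^{-n}$.*

*Proof.* Take $c=-\delta$ and $R_0=(2\Delta/L)^{1/2}$. By (2.2), $\mathcal G\subset\mathcal F$ for every $\mu\in(0,L)$. Let $\mu\downarrow0$. $\square$

**Remarks.**

1. The hard functions are smooth, so the bounds do not depend on the choice of generalized second derivative. Their gradients are semismooth and BD-regular at $x^*$, as the local theory of [12] requires.
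2. For small $\nu$, (4.5) shows that gradient descent with step $1/m$ converges rapidly on these functions. Only the curvature condition is expensive.
3. The third derivatives of the hard functions grow with $N$. This is unavoidable in view of the bounds of [9] [2].

## 5. An Algorithm and Its Complexity

Lemma 2.3 suggests that a proportion $(1+\kappa)^{-n}$ of the space consists of $(-1)$-points. However, the map $z(p)$ can move points out of the sampling region, and enlarging that region by a constant factor costs a factor exponential in $n$. We avoid this loss by averaging over the width of a Gaussian.

In Problem I divide $f$ by $\delta$. This leaves $\Delta\delta/\epsilon^2$ unchanged, and lets us assume $\delta=1$ and $L=\kappa>1$. For $0<\tau\le1/2$ and $\epsilon<\infty$, put

$$\omega=\frac\tau{4n},\qquad b=\frac{\omega\epsilon}{\sqrt n},\qquad a=\omega^2b,\qquad h_0=\omega^2a^2=\frac{\omega^8\epsilon^2}n, \tag{5.1}$$

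$$\lambda=(1+3\kappa)^{-1/2},\qquad r_-=\lambda\sqrt{h_0},\qquad r_+=5\sqrt{\Delta+h_0},\qquad\Lambda=\ln(r_+/r_-). \tag{5.2}$$

Note that $\omega\le1/8$, $\lambda<1/2$ and $\Lambda>1$.

**Algorithm 5.1.** (Multiscale Random Search)

Step 0. Set $x=0$ and evaluate $f(0)$.

Step 1. Draw $\sqrt\sigma$ uniformly from $[\sqrt a,\sqrt b]$, and draw a standard Gaussian vector $Z\in R^n$. Set $p=x+\sigma Z$.

Step 2. With probability $1-\tau$ set $y=p$. Otherwise set $y=p+\xi$, where $\xi$ has density proportional to $\|\xi\|^{-n}$ on $r_-\le\|\xi\|\le r_+$.

Step 3. Evaluate at $y$. If $f(y)<f(x)$, replace $x$ by $y$.

Step 4. If $y$ is a $(-1)$-point and $\|\nabla f(y)\|\le\epsilon$, return $y$. Otherwise go to Step 1.

All draws are independent. The Hessian exists at $y$ almost surely, so the curvature test in Step 4 is an eigenvalue test.

The analysis uses the following function, which depends on the current center $x$ and is never computed:

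$$h(p)=\max\Big\{0,\ \max_z\big[f(x)-f(z)-\tfrac16\|z-p\|^2\big]\Big\}\le f(x)-\inf f. \tag{5.3}$$

If the mean of $h$ is small, Step 1 succeeds at nearly the optimal rate.

**Lemma 5.2.** *Let $f$ satisfy the assumptions of Lemma 2.3, with any $\kappa>0$. Let $p$ be drawn as in Step 1, and let $S$ be the set of $(-1)$-points with $\|\nabla f\|\le\epsilon$. If $E[h(p)]\le h_0$, then*

$$\Pr(p\in S)\ge(1-\tau)(1+\kappa)^{-n}.$$

*Proof.* We may assume $x=0$ and $f(0)=0$. Then $e(p)\le\frac12\|p\|^2$. By (5.3), $f(z(p))\ge-h(p)-\frac16\|\nabla e(p)\|^2$. Since $e(p)=f(z(p))+\frac12\|\nabla e(p)\|^2$, we get

$$\|\nabla e\|^2\le3(e+h)\quad\text{a.e.} \tag{5.4}$$

Put $\bar e=\max\{e,-a^2\}$. Almost everywhere $\nabla\bar e$ equals $\nabla e$ or $0$, so (5.4) holds for $\bar e$ as well. Define

$$X=\frac{\|p-\nabla\bar e(p)\|^2-\|p\|^2}{2\sigma^2}\ge-\frac{\|Z\|^2}2,\qquad G(s)=E[\bar e(sZ)].$$

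Then $-a^2\le G(s)\le ns^2/2$. By (5.4), $\nabla\bar e$ grows at most linearly. Thus $G$ is Lipschitz on $[a,b]$, and dominated convergence gives $G'(s)=E[Z^T\nabla\bar e(sZ)]$. The density of $\sigma$ is $s^{-1/2}/(2(\sqrt b-\sqrt a))$. Expanding $X$ and using (5.4) for $\bar e$, we find

$$E[X]\le\frac1{2(\sqrt b-\sqrt a)}\int_a^b\frac{3G(s)-2sG'(s)}{2s^{5/2}}\,ds+\frac{3h_0}{2a^2}.$$

The integrand is the derivative of $-G(s)s^{-3/2}$. So the integral is at most $\frac n2\sqrt a+a^2b^{-3/2}\le(\frac n2+1)\sqrt a$. Since $2(\sqrt b-\sqrt a)\ge\sqrt b$,

$$E[X]\le(\tfrac n2+1)\omega+\tfrac32\omega^2. \tag{5.5}$$

Let $H$ be the event that $e$ is differentiable at $p$, $e(p)>-a^2$ and $\|\nabla e(p)\|\le\epsilon$. By (5.4) we have $e\ge-h$ and $E\|\nabla e(p)\|^2\le3(nb^2/2+h_0)$. Markov's inequality gives

$$\Pr(H^c)\le\frac{h_0}{a^2}+\frac{3(nb^2/2+h_0)}{\epsilon^2}\le3\omega^2. \tag{5.6}$$

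Since $E\|Z\|^4\le3n^2$, the Cauchy–Schwarz inequality then gives $E[X1_{H^c}]\ge-\frac32n\omega$.

On $H$ we have $z(p)\in S$, and $\exp(-X)$ is the ratio of the Gaussian densities of width $\sigma$ at $z(p)$ and at $p$. For fixed $\sigma$, apply (2.4) to this density multiplied by $1_S$. Averaging over $\sigma$ and using (5.5) and (5.6), we obtain

$$\begin{aligned}(1+\kappa)^n\Pr(p\in S)&\ge E[\exp(-X)1_H]\ge E[(1-X)1_H]\\&=\Pr(H)-E[X]+E[X1_{H^c}]\\&\ge1-(2n+1)\omega-\tfrac92\omega^2\ge1-4n\omega=1-\tau.\qquad\square\end{aligned}$$

This lemma already settles the problems that have no gradient condition.

**Theorem 5.3.** *Let $p_*=((\mu-c)/(L-c))^n$ in Problem II, and let $p_*=(1+L/\delta)^{-n}$ in Problem I with $\epsilon=\infty$. In both cases the complexity equals $1/p_*$, and for every $N$,*

$$\sup_{\text{methods}}\ \inf_f\ \Pr(T\le N)=1-(1-p_*)^N.$$

*Both values are approached by independent sampling from distributions that do not depend on $f$.*

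*Proof.* Section 4 shows that no method does better. In Problem I, choose the auxiliary number $\epsilon$ in (5.1) so large that $h_0\ge\Delta$. By (5.3), Lemma 5.2 then applies at $x=0$ to every $f\in\mathcal F$. Each independent draw from Step 1 succeeds with probability at least $(1-\tau)p_*$. Let $\tau\to0$.

In Problem II take $\max\{c,0\}<\mu'<\mu$, and put

$$\tilde f(x)=\frac{f(x)-\frac{\mu'}2\|x\|^2}{\mu'-c},\qquad\kappa=\frac{L-\mu'}{\mu'-c}.$$

The $(-1)$-points of $\tilde f$ are the $c$-points of $f$, and $\tilde f''_D(x;d)\le\kappa\|d\|^2$. By (2.2) and $\mu'<\mu$, the gap $\tilde f(0)-\inf\tilde f$ is bounded uniformly over $\mathcal G$. The same argument gives a success probability of at least $(1-\tau)((\mu'-c)/(L-c))^n$ per draw. Let $\tau\to0$ and $\mu'\to\mu$. $\square$

**Corollary 5.4.** *On the class $\mathcal G$, the complexity of finding a point at which the unconstrained subproblem (1.1) has a solution is exactly $(L/\mu)^n$.*

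*Proof.* If (1.1) has a solution, then $x$ is a $0$-point by homogeneity. At a $c$-point with $c>0$ the model is continuous and coercive, so (1.1) has a solution. Apply Theorem 5.3 with $c=0$ and with $c\downarrow0$. $\square$

It remains to treat a finite gradient tolerance. If the mean of $h$ is not small, an iteration reduces $f$ at an expected rate proportional to $(1+3\kappa)^{-n/2}$. For $\kappa>1$ this is exponentially larger than $(1+\kappa)^{-n}$.

**Lemma 5.5.** *Let $f\in\mathcal F$ and $f(x)\le f(0)$. If $E[h(p)]>h_0$, then Steps 1–3 reduce $f(x)$ in expectation by at least $\tau\lambda^nh_0/(2n\Lambda)$.*

*Proof.* Fix $p$ with $h(p)>h_0/2$. We claim that

$$\Pr\{f(y)\le f(x)-h(p)+h_0/2\mid p\}\ge\frac{\tau\lambda^n}{n\Lambda}. \tag{5.7}$$

Let $z$ minimize $f+\frac16\|\cdot-p\|^2$, and put $\ell=\|z-p\|$. The minimum value is $f(x)-h(p)$, so $\ell^2\le6\Delta$. The minimized function has a $(\kappa+\frac13)$-Lipschitz gradient that vanishes at $z$. Hence for all $u\in R^n$,

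$$f(u)\le f(x)-h(p)+\tfrac16\big(\lambda^{-2}\|u-z\|^2-\|u-p\|^2\big). \tag{5.8}$$

If $\ell\le\lambda\sqrt{3h_0}$, then (5.8) shows that $y=p$ gives the required decrease. This choice has probability $1-\tau\ge\tau$, which proves (5.7) in this case.

Otherwise consider $U=\{u:\|u-z\|\le\lambda\|u-p\|\}$, on which $f\le f(x)-h(p)$ by (5.8). This set is the ball with center $u_0=p+(z-p)/(1-\lambda^2)$ and radius $\lambda\|u_0-p\|$. Its points satisfy

$$r_-\le\frac\ell{1+\lambda}\le\|u-p\|\le\frac\ell{1-\lambda}\le r_+.$$

On this shell $p+\xi$ has density $\|u-p\|^{-n}/(nv_n\Lambda)$, where $v_n$ is the volume of the unit ball. The Laplacian of $\|u-p\|^{-n}$ is $2n\|u-p\|^{-n-2}>0$. Its average over $U$ is therefore at least its value at $u_0$. This gives $\Pr(p+\xi\in U\mid p)\ge\lambda^n/(n\Lambda)$, and (5.7) follows.

Finally, $E[\max\{h(p)-h_0/2,0\}]\ge h_0/2$. Together with (5.7) this proves the lemma. $\square$

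We state the main bound in the original units.

**Theorem 5.6.** *In Problem I let $\epsilon<\infty$, $\kappa=L/\delta$ and $0<\tau\le1/2$. Put*

$$M=n\Big(\frac{4n}\tau\Big)^8\frac{\Delta\delta}{\epsilon^2},\qquad\Lambda=\ln\Big(5\sqrt{(1+3\kappa)(1+M)}\Big).$$

*Then the complexity $\mathcal C$ satisfies*

$$(1+\kappa)^n\le\mathcal C\le1+\frac{(1+\kappa)^n}{(1-\tau)^2}+\frac{2n\Lambda M}\tau(1+3\kappa)^{n/2}. \tag{5.9}$$

*In particular, $\mathcal C/(1+L/\delta)^n\to1$ as $n\to\infty$, and also as $\delta\to0$, with the other parameters fixed.*

*Proof.* The lower bound is Corollary 4.2. For the upper bound apply Algorithm 5.1 to the normalized function, for which $\Delta/h_0=M$. Call an iteration a *sampling iteration* if its center satisfies $E[h(p)]\le h_0$, and a *descent iteration* otherwise. The type is determined before the draws of that iteration are made.

By Lemma 5.2, a sampling iteration stops the algorithm with conditional probability at least $(1-\tau)^2(1+\kappa)^{-n}$. The algorithm stops at most once. So the expected number of sampling iterations is at most $(1-\tau)^{-2}(1+\kappa)^n$.

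The total reduction of $f(x)$, including that of the last iteration, is at most $\Delta$. By Lemma 5.5, the expected number of descent iterations is at most $2n\Lambda M\lambda^{-n}/\tau$. Adding the evaluation in Step 0 gives (5.9).

For $\kappa>1$ we have $1+3\kappa<(1+\kappa)^2$. For fixed $\tau$, the first and last terms of the upper bound are therefore $o((1+\kappa)^n)$ in either limit. Since $\tau$ is arbitrary, the ratio tends to $1$. $\square$

**Remarks.**

1. For fixed $n\ge3$, $L$ and $\Delta$, (5.9) gives the same asymptotic value when $\epsilon=\delta\to0$. The polynomial factors in the last term have not been optimized. When $\epsilon$ is so small that this term dominates, the theorem does not determine the complexity.
2. For fixed $n$, values and gradients on a grid of $O((L/\delta)^{n/2})$ points determine the global minimum of $f$ over the unit cube to within $\delta$. Satisfying the second order necessary condition to within $\delta$ costs on the order of the square of this number.

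## References

[1] Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, A. Sekhari, K. Sridharan, Second-order information in non-convex stochastic optimization: power and limitations, *Conference on Learning Theory*, 2020; arXiv:2006.13476.

[2] C. Cartis, N.I.M. Gould, Ph.L. Toint, Complexity bounds for second-order optimality in unconstrained optimization, *Journal of Complexity*, **28** (2012), 93-108.

[3] L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

[4] J. Guan, A.M.-C. So, On the hardness of deterministic second-order optimization of functions with Lipschitz gradients, arXiv:2607.24120, 2026.

[5] J. Guan, A.M.-C. So, On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs, arXiv:2607.24122, 2026.

[6] J.-B. Hiriart-Urruty, J.-J. Strodiot, V.H. Nguyen, Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data, *Applied Mathematics and Optimization*, **11** (1984), 43-56.

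[7] G. Kornowski, O. Shamir, Oracle complexity in nonsmooth nonconvex optimization, *Journal of Machine Learning Research*, **23** (2022); arXiv:2104.06763.

[8] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[9] Yu. Nesterov, B.T. Polyak, Cubic regularization of Newton method and its global performance, *Mathematical Programming*, **108** (2006), 177-205.

[10] L. Qi, Superlinearly convergent approximate Newton methods for $LC^1$ optimization problems, *Mathematical Programming*, **64** (1994), 277-294.

[11] O. Savin, Small perturbation solutions for elliptic equations, *Communications in Partial Differential Equations*, **32** (2007), 557-578.

[12] W. Sun, R.J.B. de Sampaio, J.-Y. Yuan, Two algorithms for $LC^1$ unconstrained optimization, *Journal of Computational Mathematics*, **18** (2000), 621-632.

[13] H. Zhang, W. Yin, Gradient methods for convex minimization: better rates under weaker conditions, arXiv:1303.4645, 2013.

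[14] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, *International Conference on Machine Learning*, 2020.
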